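# How Much of the Graph Must Be Read? The Trade-off between Cues and Queries in Subgraph Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kadavankandy, Avrachenkov, Cottatellucci and Sundaresan showed that cues allow Belief Propagation (BP) to find a hidden Erdős–Rényi subgraph below the signal-to-noise ratio (SNR) threshold $\lambda=1/e$. BP, however, reads the entire graph. We ask how many adjacency lists a detector has to read, as a function of the number of cues. We consider a subgraph of size $K=\kappa n$, with $\kappa\to0$ and bounded average degrees. There is a critical SNR, equal to $1/e$ whenever the background degree is at least $e^5$. Above it, essentially $K$ queries suffice. Below it, with $K\kappa^{\nu}$ cues, we prove that $K\kappa^{-f(\nu)+o(1)}$ queries are necessary and sufficient for $0<\nu\le3\theta/2$. Here $\theta\in(0,1)$ is determined by the fractional moments of the BP messages, and $f$ is an explicit piecewise linear function with a corner at $\theta$. Without cues, and for $K\ge n^{3/5}$, the number of queries jumps at the critical SNR from about $K$ to more than $\sqrt{nK}$. The lower bounds hold for all adaptive detectors, with no limit on computation.

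## 1 Introduction

### 1.1 Problem Motivation

The authors of [1] study the recovery of a dense subgraph when some of its nodes, the *cues*, are pointed out to the detector, possibly with errors. In their experiments they compare BP with personalized PageRank, in one case starting from a single cue.

That comparison measures accuracy, but the two methods also differ in cost. BP passes messages over every edge. Seed-based methods such as PageRank are meant to look only at the surroundings of the cues. This matters when adjacency lists must be requested one at a time, as when a transaction network is searched outward from a few fraudulent accounts.

We therefore ask: *how much of the graph must be read, and how much reading does a given number of cues save?* This question can be answered for all algorithms, without restricting to local ones and without a hardness conjecture.

### 1.2 Previous works

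Montanari [2] and Hajek, Wu and Xu [3] identified $\lambda=1/e$ as the threshold for local algorithms without cues, where
$$\lambda=\frac{K^2(p-q)^2}{(n-K)q}.$$
The barrier disappears when a fixed fraction of the subgraph is cued [1]. Saad and Nosratinia [4] determined how it moves under general node features. The converses in these works concern algorithms that classify each node from a tree-like neighbourhood. They do not count the nodes that are read.

The guarantees for PageRank-based clustering [5] require small conductance, whereas below the threshold most edges at a subgraph node lead out of the subgraph. A mean-field analysis of PageRank in this model is given in [6]. Local algorithms for dense subgraphs [7, 8] give worst-case approximations of the density. Query-limited detection of planted subgraphs is studied in [9, 10, 11], with queries to pairs of nodes.

Lower bounds for adjacency-list queries usually show that the algorithm sees only a forest [12, 14]. In this way Gilyén and Vazirani [13], following Hastings, hide a graph among specially designed trees. Such arguments stop at the first cycle. In our problem the detector may see polynomially many cycles, both planted and accidental, and still fail. Cycles are handled in [15], for matchings, by correlation decay. We use a different method, which gives the exact exponent.

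Three of our ingredients have earlier sources. The second-moment recursion for the messages is that of [2, 3]. Bounding the cost of a tree search through Hölder's inequality goes back to Arıkan's work on sequential decoding [16]. Our one-step moment estimate is of von Bahr–Esseen type [17].

### 1.3 Summary of Results

Let $b$ be the background degree and $d>1$ the degree inside the subgraph, so that $\lambda=d^2/b$. Section 2 defines a critical value $d_c$, which corresponds exactly to $\lambda=1/e$ when $b\ge e^5$. For $d<d_c$ it also defines an exponent $\theta\in(0,1)$. Put
$$f(\nu)=\max\left\{\frac{(1-\theta)\nu}{2\theta},\ \frac{\nu}{\theta}-\frac{1+\theta}{2}\right\}.\tag{1}$$
The first term is the larger one for $\nu<\theta$. We prove the following.

1. If $d>d_c$, then any number of queries growing faster than $K$ suffices (Theorem 1).
2. If $d<d_c$ and there are $K\kappa^{\nu+o(1)}$ cues, with $0<\nu\le3\theta/2$, the optimal number of queries is $K\kappa^{-f(\nu)+o(1)}$ (Theorems 2 and 3). The exponent is the same for perfect cues and for cues of any fixed reliability.
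3. Without cues, and for $K\ge n^{3/5}$, about $K$ queries suffice above $d_c$, while $n\kappa^{\theta/2+o(1)}\gg\sqrt{nK}$ are needed below it (Corollary 1).

Here is the picture behind (1). With $N$ cues and $Q$ queries, the best search meets about $m=N^{1/(1+\theta)}Q^{\theta/(1+\theta)}$ subgraph nodes. About $m^2/K$ of them are met twice, and these can serve as new cues. The search becomes self-sustaining when $m^2/K$ exceeds both $N$ and $K\kappa^\theta$. Below the latter level, coincidences in the background drown out those in the subgraph.

### 1.4 Organization

Section 2 gives the model and defines $d_c$ and $\theta$. Section 3 describes the algorithm and Section 4 counts its queries. Section 5 proves the lower bound, and Section 6 lists what remains open. The lemmas are proved in the appendices.

### 1.5 Notation and Nomenclature

Nodes of the hidden subgraph are called *members*. A node is *discovered* if it is a cue, has been queried, or has appeared in the answer to a query. It is *fresh* if it is discovered but not yet queried. We speak of nodes in the graph and of vertices in trees. The abbreviation w.h.p. means with probability tending to one. The letters $C$ and $c_0$ denote positive constants that do not depend on $n$ and may change between occurrences.

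## 2 Model and Problem Definition

Fix $b>0$ and $d>1$. Let $K\to\infty$ and $\kappa=K/n\to0$, the latter possibly very slowly. The hidden set $S$ is a uniform $K$-subset of the node set $V$. Each pair of nodes receives $\mathrm{Poi}(b/n)$ edges, each pair in $S$ receives a further $\mathrm{Poi}(d/K)$, and multiple edges are merged. This is the model $G(K,n,p,q)$ of [1] with $q=1-e^{-b/n}$ and $p=1-e^{-b/n-d/K}$. Its SNR tends to $\lambda=d^2/b$.

The detector knows the parameters and receives $N$ cues. Given $S$, these are independent of each other and of the edges. Each is uniform in $S$ with probability $\beta$, and uniform in $V\setminus S$ otherwise. The reliability $\beta\in(0,1]$ is fixed. A *query* to a node returns all its neighbours. Queries are adaptive and may be made to any node, discovered or not.

At bounded degree some members have no edge inside $S$. We therefore take as our target the 2-core $S_2$ of the graph induced on $S$. By [18], $|S_2|/K$ converges in probability to $1-(1+d\zeta)e^{-d\zeta}$, where $\zeta>0$ solves $\zeta=1-e^{-d\zeta}$. This limit is positive and tends to one as $d$ grows. An output $\widehat S$ *recovers the subgraph* if
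$$|\widehat S\setminus S|+|S_2\setminus\widehat S|=o(K).$$

Our exponents come from a labelled Galton–Watson (G-W) tree. Every vertex has $\mathrm{Poi}(b)$ children with label 0. A vertex with label 1 also has $\mathrm{Poi}(d)$ children with label 1. Children are listed in uniformly random order.

Let $\mathbb P_0$ and $\mathbb P_1$ be the laws of the unlabelled tree when the root has label 0 or 1, and put $r=d/b$. The likelihood ratio $L_t=d\mathbb P_1/d\mathbb P_0$ of the first $t$ generations satisfies
$$L_0=1,\qquad L_{t+1}=e^{-d}\prod_{w}\bigl(1+rL_t(w)\bigr),\tag{2}$$
where $w$ runs over the children of the root. This is the limit as $\kappa\to0$ of the BP update of [1] in the absence of cues. For $s\ge1$ define
$$\phi_t(s)=b\,r^s\,\mathbb E_0L_t^s,\qquad \phi(s)=\lim_{t\to\infty}\phi_t(s)\in(0,\infty].$$
The limit is increasing because $L_t$ is a martingale. Finally, set
$$d_c=\sup\{d>0:\ \phi(s)\le1\text{ for some }s\ge1\}.$$

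**Lemma 1.**

(a) We have $\sqrt{b/e}\le d_c\le\max(1,\sqrt b)$. If $b\ge e^5$, then $d_c=\sqrt{b/e}$.

(b) Let $1<d<d_c$. There is $\theta\in(0,1)$ such that $\phi>1$ on $[1,1+\theta)$, $\phi(1+\theta)=1$, and $\phi<1$ immediately to the right of $1+\theta$. If $\lambda\le1/e$ and $\mu$ is the smallest root of $\mu=\lambda e^\mu$, then
$$\frac{\log d}{\log(d/\lambda)}\le\theta\le\frac{\log d}{\log(d/\mu)}.$$

(c) If $1<s\le2$ and $\phi(s)<1$, then $\phi(s)<1$ still holds when $b$ is replaced by any $b'<b$ sufficiently close to $b$.

For example, the values $b=100$ and $\lambda=1/4$ simulated in [1] give $0.53<\theta<0.62$. For $d<d_c$ we write
$$\gamma=\frac{1+\theta}{2\theta}>1,\qquad\text{so that}\qquad f(\nu)=\gamma\bigl(2\nu-\min(\nu,\theta)\bigr)-\nu.\tag{3}$$

## 3 Exploration Algorithm for Detection with Cues

The algorithm repeatedly explores a small tree and uses BP on that tree to decide where to continue.

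A *rule* consists of a depth $h$, a size limit $B$, and a map that selects some of the depth-$h$ vertices of a rooted tree. It selects nothing if the first $h$ generations, root included, contain more than $B$ vertices. Two numbers describe its performance on the G-W tree:

- $x$ is the expected number of selected vertices with label 1, when the root has label 1;
- $y$ is the expected number of selected vertices, when the root has label 0.

**Lemma 2.** If $d>d_c$, there is a rule with $x>1>y$. If $1<d<d_c$, then for every $\delta>0$ there is a rule with $x>1$ and $y<x^{2\gamma+\delta}$.

These rules, derived in Appendix A, select a vertex when the product of the BP messages along its ancestral path is large.

A *block* at a fresh node is a breadth-first search to depth $h$, in which the children of a queried node are its previously undiscovered neighbours. The search is abandoned if the tree exceeds $B$ nodes. The block returns the nodes selected by the rule, and these are fresh. Running a block at each node of a set gives the next *generation* of its descendants.

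The last step of the algorithm is the *completion* of a set $A$ of fresh nodes, with a parameter $\eta\in(0,1)$. Put $\ell=\lceil2\log(1/\eta)/\log d\rceil$. In the graph induced on the nodes not queried so far, explore to distance $2\ell$ from $A$. Output every node that lies on a simple path of length at most $2\ell$ in this graph between two distinct nodes of $A$.

For $d>d_c$, blocks followed by completion are enough. For $d<d_c$, the proportion of members decreases from one generation to the next. We restore it by keeping only the nodes that are reached twice.

---

**Algorithm 1: Exploration below the threshold**

*Input:* $K\kappa^{\nu+o(1)}$ cues, a small $\delta>0$, and a rule from Lemma 2.

1. Set $u=\min(\nu,\theta-\sqrt\delta)$. Let $A$ be the descendants of the cues after $\lfloor(\nu-u)\log_x(1/\kappa)\rfloor$ generations.
2. Follow the descendants of $A$ for $\lfloor\frac{u+\delta}{2}\log_x(1/\kappa)\rfloor$ generations. For $A'\subseteq A$, let $F(A')$ be the part of the last generation that descends from $A'$.
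3. Query all of $F(A)$. Let $D(A')$ be the set of nodes first discovered in this step that have at least two neighbours in $F(A')$.
4. Set $A'=A$, except in the first pass when $\nu\ge\theta$. In that pass, choose $A'\subseteq A$ to maximize $|D(A')|$ subject to
$$|A'|\le K\kappa^{u-\delta/2},\qquad |F(A')|^2\le nK\kappa^{u}.\tag{4}$$
5. Decrease $u$ by $\delta$. Replace $A$ by $D(A')$, keeping only $\lfloor K\kappa^u\rfloor$ nodes if there are more. If $u>2\delta$, return to Step 2.
6. Output the completion of $A$ with $\eta=\kappa^{3\delta}$.

---

The maximization in Step 4 makes no queries. It is an exhaustive search, and it is the only computationally expensive step.

## 4 Asymptotic Query Analysis

Given $S$ and the past of the exploration, the edges between unqueried nodes are independent and have their original probabilities. A block therefore resembles the G-W tree as long as few nodes have been used up.

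To make this precise, fix a sequence $\eta_0\to0$. For the analysis only, we *halt* the run if a block or a step is about to begin after more than $\eta_0K$ members, or more than $\eta_0n$ nodes, have been discovered. In each application we check that w.h.p. no halt occurs.

**Lemma 3.** Fix a rule and constants $1<x_-<x<x_+<\bar y$ with $\bar y>y$. Take $N'$ fresh nodes, determined by $S$ and the past, of which $j$ are members. Follow their descendants for $k$ generations and query the last generation. Other blocks may be interleaved. In the halted run:

(a) The expected number of nodes so discovered is $O(N'\bar y^k)$. The expected number of members among them is $O(jx_+^k+\kappa N'\bar y^k)$.

(b) Except with probability $O(e^{-c_0j})$, every completed generation contains at least $x_-$ times as many members as the preceding one.

**Lemma 4.** There is $C_1=C_1(b,d)$ with the following property. Let $\eta\to0$ with $\eta^{-C_1}=o(\min(K,1/\kappa))$. Suppose that $o(K)$ members have been queried, and that $A$ is a set of at most $K$ fresh nodes, determined by the past, containing at least $\eta K$ members. Then w.h.p. the completion of $A$ recovers the subgraph with at most $K\eta^{-C_1}$ queries.

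### 4.1 Detection Performance

**Theorem 1.** Let $d>d_c$ and let $g\to\infty$. Suppose the detector is given $N=o(K)$ nodes, independent of the edges given $S$, among which the number of distinct members tends to infinity in probability. Then the subgraph can be recovered w.h.p. with at most $gK$ queries.

*Proof.* Take a rule with $x>1>y$ and fix $y_+\in(y,1)$. Let $\rho\to0$ so slowly that
$$N+\sqrt K=o(\rho K),\qquad \rho^{-2C_1}=o(\min(g,K,1/\kappa)).$$
Put $\eta_0=\sqrt\rho$. Follow the descendants of the given nodes until a generation has at least $\rho K$ nodes, and then apply completion with $\eta=\rho^2$.

Let $X_i$ and $Y_i$ count the members and non-members in generation $i$. A block at a non-member returns at most $B$ nodes, with conditional mean at most $y+o(1)$ (Appendix B). By the Azuma–Hoeffding inequality, w.h.p. the first $l$ such blocks return at most $y_+l+\sqrt K$ nodes, simultaneously for all $l$. Hence, for every completed generation $k$,
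$$\sum_{i\le k}Y_i\le N+B\sum_{i<k}X_i+y_+\sum_{i<k}Y_i+\sqrt K.$$
The $X_i$ grow geometrically by Lemma 3(b), so
$$\sum_{i\le k}(X_i+Y_i)\le C\bigl(N+\sqrt K+X_k\bigr).\tag{5}$$

If generation $k$ has fewer than $\rho K$ nodes, (5) shows that the blocks at generations $0,\dots,k$ make $O(\rho K)$ queries. W.h.p. the first $O(\rho K)$ queries discover $O(\rho K)$ nodes, so there is no halt. The run therefore reaches a generation whose size is between $\rho K$ and $B\rho K$. By (5) it contains at least $c_0\rho K\ge\eta K$ members, and Lemma 4 applies. ∎

**Theorem 2.** Let $1<d<d_c$ and $N=K\kappa^{\nu+o(1)}\to\infty$, where $\nu>0$ and $f(\nu)<1$. For every $\varepsilon>0$ and all sufficiently small $\delta$, Algorithm 1 w.h.p. recovers the subgraph with at most $K\kappa^{-f(\nu)-\varepsilon}$ queries.

*Proof.* Put $\eta_0=\kappa^{\delta/3}$ and $\bar y=x^{2\gamma+\delta}$. The constants in $O(\delta)$ and $O(\sqrt\delta)$ below depend only on $b,d,\nu$. There are boundedly many passes, each with $k=O(\log(1/\kappa))$ generations. Since $x_\pm$ can be taken arbitrarily close to $x$, we may use Lemma 3 with $x^k\kappa^{o(1)}$ in place of $x_\pm^k$. All estimates below hold w.h.p.

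Say that a set of fresh nodes has *level $u$* if its size and its number of members both equal $K\kappa^{u+o(1)}$ and tend to infinity. The cues have level $\nu$.

*An ordinary pass.* Let $A$ have level $u$, where $2\delta<u\le\min(\nu,\theta-\sqrt\delta)$. By Lemma 3, $F(A)$ contains at least $m=K\kappa^{(u-\delta)/2+o(1)}$ members. The pass discovers and queries at most
$$R=K\kappa^{-(\gamma-1)u-O(\delta)}\le K\kappa^{-f(\nu)-O(\delta)}$$
nodes. Since $2\gamma-1=1/\theta$ and $1-u/\theta\ge\sqrt\delta$, for small $\delta$ we have
$$R^2/n=K\kappa^{u}\,\kappa^{1-u/\theta-O(\delta)}\le K\kappa^u.\tag{6}$$

Condition on $S$ and on the past before Step 3. Each of the $(1-o(1))K$ undiscovered members enters $D(A)$ independently, with probability at least $c_0(m/K)^2$. So $D(A)$ contains at least $K\kappa^{u-\delta+o(1)}$ members. By (6), its expected number of non-members is at most $n(bR/n)^2\le b^2K\kappa^u$. Step 5 therefore produces a set of level $u-\delta$.

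*The first pass when $\nu\ge\theta$.* Here $u=\theta-\sqrt\delta$. By Lemma 3(a) and (3), Steps 1–3 discover and query at most
$$K\kappa^{\nu-\gamma(2\nu-\theta)-O(\sqrt\delta)}=K\kappa^{-f(\nu)-O(\sqrt\delta)}$$
nodes. By Lemma 3(b), the set $A$ of Step 1 contains a set $A^*$ of members that has level $u$. The analysis of an ordinary pass applies to $A^*$. Thus $A^*$ satisfies (4) and $|D(A^*)|\ge K\kappa^{u-\delta+o(1)}$. The maximizer in Step 4 does at least as well.

The sets satisfying (4) are determined before Step 3, and there are at most
$$\exp\bigl(CK\kappa^{u-\delta/2}\log(1/\kappa)\bigr)$$
of them. For each one, the number of non-members in $D(A')$ is binomial with mean at most $b^2K\kappa^u$. It exceeds $a=K\kappa^{u-3\delta/4}$ with probability at most $2^{-a}$. By a union bound, the chosen $D(A')$ contains at most $a$ non-members. Step 5 again produces a set of level $u-\delta$.

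*Conclusion.* Steps 1–5 discover at most $Q=K\kappa^{-f(\nu)-O(\sqrt\delta)}$ nodes. By Lemma 3(a), at most $K\kappa^{\delta/2+o(1)}+\kappa^{1-o(1)}Q$ of them are members. Because $f(\nu)<1$, there is no halt when $\delta$ is small.

The final set $A$ has level in $(\delta,2\delta]$. Also $K\ge\kappa^{-\nu+o(1)}$, since $N\ge1$. Hence Lemma 4 applies with $\eta=\kappa^{3\delta}$, at a further cost of $K\kappa^{-O(\delta)}$ queries. ∎

**Remark (one cue).** Let $N=\beta=1$. Start with a breadth-first search whose depth tends to infinity sufficiently slowly. With probability $\zeta-o(1)$, the number of members in its last generation tends to infinity. Both proofs then apply, and give success probability at least $\zeta-o(1)$. In particular, let $d<d_c$ and $n=K^{A_0}$ for any fixed $A_0\ge2\gamma$. Together with Theorem 3 below, this shows that the cost of recovery from one cue is $K^{\gamma+o(1)}$, whatever the value of $A_0$.

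## 5 Lower Bound for Arbitrary Detectors

In this section $1<d<d_c$. Fix $s\in(1+\theta,2)$ with $\phi(s)<1$. By Lemma 1(c), fix $b'<b$ such that $\phi(s)<1$ also holds for the parameters $(b',d)$.

We first pass to a model in which the detector knows more.

**The probe model.** A forest consists of finitely many independent labelled G-W trees with parameters $(b',d)$, cut at a finite depth. Root $j$ has label 1 with probability $\beta_j$. Write $\sigma_v$ for the label of vertex $v$. Each vertex independently receives a *name*, uniform in $S$ if $\sigma_v=1$ and uniform in $V\setminus S$ otherwise. The detector sees the whole unlabelled forest for free. It then adaptively *probes* $T$ distinct vertices and learns their names.

The set $S$ is uniform and hidden. So the distinct names, in order of appearance, form a uniform injective sequence that is independent of the labelled forest and of which vertices share a name. We count this sequence as part of the detector's internal randomness. A probe then reveals only which earlier name, if any, has been repeated.

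**Proposition 1.** Let $K\le Q=o(n)$ and $N\le K$. A detector making $Q$ queries can w.h.p. be simulated in the probe model with $T=O(Q)$ probes, so that every discovered member is the name of a probed vertex with label 1. The forest used satisfies
$$J:=\sum_j\beta_j^s\le N+CT\kappa^s.$$

*Proof.* Use a forest of depth $T$ with three kinds of roots:

- $N$ roots with prior $\beta$, whose names are the cues;
- $T$ *auxiliary* roots with prior $\beta'=b\kappa/(b-b')$;
- $T$ *sampling* roots with prior $\kappa$, whose names are uniform in $V$.

Probe the first $N$ roots. Represent each discovered node by the first probed vertex that bears its name.

After a uniform renaming of $V$, we may assume that any query to an undiscovered node goes to a uniformly random undiscovered node. We produce such a node by probing sampling roots until a new name appears.

To answer the first query to a node $v$, probe the children of its representative, and also $\mathrm{Poi}(b-b')$ unused auxiliary roots. From the names obtained, discard $v$ and all nodes queried earlier. Return the remaining names, together with the previously queried nodes whose answers contained $v$.

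Given $S$ and the part of the forest used so far, the names obtained form a Poisson process on $V$. Its intensity at a non-member is
$$\frac{b'+(b-b')(1-\beta')}{n-K}=\frac bn.$$
Its intensity at a member is $(b-b')\beta'/K=b/n$, plus $d/K$ if $v\in S$. The answers therefore have exactly the required law. The expected number of probes per query is at most $b+d+2$, and by the law of large numbers $T=\lceil(b+d+4)Q\rceil$ probes suffice w.h.p. ∎

Let $\mathbb P$ be the law of the probe model, and $\mathbb P_0$ its law when all labels are 0. For an unlabelled forest $\mathcal F$ and a set $U$ of its vertices, put
$$W(U)=\frac{\mathbb P(\mathcal F,\ \sigma_v=1\text{ for all }v\in U)}{\mathbb P_0(\mathcal F)}.$$

**Lemma 5.** There are $z_0\in(0,1]$ and $C$, independent of the depth and of the priors, such that
$$\mathbb E_0\sum_U z_0^{|U|}W(U)^s\le e^{CJ}.$$

Lemma 5 controls the information in the forest. The next proposition adds the information in the repeated names. Both use the inequality
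$$(W+Y)^s\le W^s+sW^{s-1}Y+|Y|^s\qquad(W\ge0,\ W+Y\ge0).\tag{7}$$
It follows by integrating $|(W+y)^{s-1}-W^{s-1}|\le|y|^{s-1}$.

Among the first $i$ probes, let $m_i$ be the number with label 1. Let $c_i$ be the number that have label 1 and repeat an earlier name.

**Proposition 2.** There are constants $C_2,C_3$ such that the following holds for $T=o(n)$ and large $n$. Suppose the positive integers $M,k$ satisfy
$$e^{C_2J}\sum_{c=0}^M\left(\frac{C_2M}{n\kappa^s}\right)^c\le e^k.\tag{8}$$
Put $m=\lceil C_3k^{1/s}T^{1-1/s}\rceil$. Then every detector satisfies
$$\mathbb P(m_T\ge m)\le Te^{-k}+\frac{m^2}{KM}.$$

*Proof.* Fix the detector's internal randomness. Let $\mathcal H_i$ consist of the forest and the outcomes of the first $i$ probes. Define
$$W_i(U,c)=\frac{\mathbb P(\mathcal H_i,\ \sigma_v=1\text{ for all }v\in U,\ c_i\le c)}{\mathbb P_0(\mathcal H_i)}.$$
This vanishes for $c<0$, and $W_0(U,c)=W(U)$ for $c\ge0$. Since $c_i$ is nondecreasing, $W_i(U,c)$ is a $\mathbb P_0$-supermartingale. We write $U+v$ for $U\cup\{v\}$.

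*Step 1: the effect of one probe.* Let $v$ be the next vertex to be probed. Let $w_1,\dots,w_D$ be representatives of the names seen so far, and put $n'=n-K$. Under $\mathbb P_0$, the name of $w_l$ is repeated with probability $1/n'$. Under $\mathbb P$, given $\mathcal H_i$ and the labels, it is repeated with probability
$$\frac{\sigma_v\sigma_{w_l}}{K}+\frac{(1-\sigma_v)(1-\sigma_{w_l})}{n'}.$$
On this outcome, $W_{i+1}(U,c)=W_i(U,c)+Y_l$, where
$$Y_l=\frac{n'}{K}W_i(U+v+w_l,c-1)-\bigl[W_i(U+v,c)+W_i(U+w_l,c)-W_i(U+v+w_l,c)\bigr].$$
The bracket lies between zero and the sum of its first two terms. Hence
$$|Y_l|^s\le\kappa^{-s}W_i(U+v+w_l,c-1)^s+2W_i(U+v,c)^s+2W_i(U+w_l,c)^s.$$

If the name is new, the supermartingale property gives
$$0\le W_{i+1}(U,c)\le W_i(U,c)+Y_0,\qquad Y_0=-\frac1{n'-D}\sum_{l=1}^DY_l.$$
Let $Y$ equal $Y_0,\dots,Y_D$ according to the outcome. Under $\mathbb P_0$ it has conditional mean zero. Since $D\le n'-D$, Jensen's inequality gives $|Y_0|^s\le(n'-D)^{-1}\sum_{l\ge1}|Y_l|^s$. Thus
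$$\mathbb E_0\bigl[|Y|^s\mid\mathcal H_i\bigr]\le\frac2{n'}\sum_{l\ge1}|Y_l|^s\le\frac4n\sum_{l\ge1}|Y_l|^s.$$
By (7),
$$\begin{aligned}\mathbb E_0\bigl[W_{i+1}(U,c)^s\mid\mathcal H_i\bigr]\le W_i(U,c)^s+\sum_{l=1}^D\Bigl\{&\frac4{n\kappa^s}W_i(U+v+w_l,c-1)^s\\&+\frac8nW_i(U+v,c)^s+\frac8nW_i(U+w_l,c)^s\Bigr\}.\end{aligned}\tag{9}$$

*Step 2: a supermartingale.* We set aside in advance a term for each error that (9) can produce. Put $z=z_0/(2e)$ and introduce three kinds of tokens:

- every vertex has one *permanent* token, of weight $z$;
- every vertex has $T$ *light* tokens, each of weight $8/n$;
- every pair of distinct vertices has one *pair* token, of weight $4/(n\kappa^s)$.

When $v$ is probed, we discard, for each $l\le D$, the pair token of $\{v,w_l\}$, one light token of $v$, and one light token of $w_l$. No pair token is needed twice, and no vertex loses more than $T$ light tokens. The tokens discarded at probe $i+1$ are determined by $\mathcal H_i$.

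For a set $E$ of tokens, let $\mathrm{wt}(E)$ be the product of their weights, $U(E)$ the set of vertices involved, and $c(E)$ the number of pair tokens. Define
$$\Phi_i=\sum_E\mathrm{wt}(E)\,W_i\bigl(U(E),M-c(E)\bigr)^s,$$
where $E$ runs over all sets of tokens that remain after $i$ probes.

By (9), the conditional expectation of the term $E$ of $\Phi_{i+1}$ is at most the sum of the terms $E$ and $E+\tau$ of $\Phi_i$, where $\tau$ runs over the tokens being discarded. Different sets $E$ use different terms of $\Phi_i$. Hence $\Phi_i$ is a $\mathbb P_0$-supermartingale. Keeping only the sets of permanent tokens gives
$$\mathbb E_0\sum_Uz^{|U|}W_i(U,M)^s\le\mathbb E_0\Phi_0.\tag{10}$$

*Step 3: the initial value.* Fix $U$ with $|U|=a$, and consider the sets $E$ with $U(E)=U$ and $c(E)=c\le M$. The number of choices for their pair tokens is at most
$$\frac{(a^2/2)^c}{c!}\le e^a\frac{(2c)!}{2^cc!}\le e^aM^c.$$
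The nonempty sets of permanent and light tokens at one vertex have total weight $(1+z)(1+8/n)^T-1$. This is at most $2z$ for large $n$, because $T=o(n)$.

A vertex of $U$ not covered by a pair token therefore contributes a factor of at most $2z$. Each of the at most $2c$ covered vertices contributes at most $1+2z\le2$. So these sets $E$ have total weight at most
$$(2ez)^a\left(\frac{4M}{z^2n\kappa^s}\right)^c.$$
Since $2ez=z_0$, Lemma 5 and (8) give $\mathbb E_0\Phi_0\le e^k$ for a suitable $C_2$.

*Step 4: counting members.* We may assume $k\le T$, since otherwise $m>T$. Sum $W_i(U,M)$ over the $k$-subsets $U$ of the first $i$ probed vertices. There are at most $\binom Tk$ of these, so Hölder's inequality and (10) give
$$\mathbb E\left[\binom{m_i}{k}\mathbf 1(c_i\le M)\right]\le\binom Tk^{1-1/s}\left(\frac ez\right)^{k/s}.$$
We have $\binom mk\ge(m/k)^k$ and $\binom Tk\le(eT/k)^k$. For a suitable $C_3\ge1$, Markov's inequality now yields
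$$\mathbb P(m_i\ge m,\ c_i\le M)\le e^{-k}\qquad\text{for every }i\le T.$$

Finally, each of the first $m$ probes with label 1 repeats a name with conditional probability at most $m/K$. The probability that more than $M$ of them do so is at most $m^2/(KM)$. A union bound over the time of the $m$-th such probe completes the proof. ∎

**Theorem 3.** Let $1<d<d_c$, $N=K\kappa^{\nu+o(1)}$ with $0<\nu\le3\theta/2$, and $\varepsilon>0$. Consider any detector that makes at most $K\kappa^{-f(\nu)+\varepsilon}$ queries and outputs a set $\widehat S$ of at most $2K$ nodes. Then $|\widehat S\cap S|=o(K)$ w.h.p. In particular, no detector with this many queries recovers the subgraph with probability bounded away from zero.

*Proof.* We may assume $\varepsilon<f(\nu)$. Let the detector also query its output. By Proposition 1, it suffices to show that $m_T=o(K)$ w.h.p., where $T=\Theta(K\kappa^{-f(\nu)+\varepsilon})$.

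We have $f(\nu)\le f(3\theta/2)=1-\theta/2$. Hence $T=o(n)$ and $T\kappa^s=O(K\kappa^{3\theta/2})$, so that $J\le N\kappa^{-o(1)}$. Choose
$$M=\max\left\{N,\left\lfloor\frac{n\kappa^s}{2C_2}\right\rfloor\right\},\qquad k=\bigl\lceil(J+N)\log^2(1/\kappa)\bigr\rceil=K\kappa^{\nu+o(1)}.$$
If $M>N$, the sum in (8) is at most 2. If $M=N$, it is at most $(C/\kappa)^N$. In both cases (8) holds for large $n$. Moreover $Te^{-k}\to0$, since $\log T\le\log N+O(\log(1/\kappa))$.

The number $m$ of Proposition 2 satisfies
$$\frac{m^2}{K}=K\kappa^{\chi(s)+o(1)},\qquad \chi(s)=\frac{2\nu}{s}-2\bigl(f(\nu)-\varepsilon\bigr)\Bigl(1-\frac1s\Bigr),$$
whereas $M\ge K\kappa^{\min(\nu,s-1)+o(1)}$. By (3),
$$\chi(1+\theta)=\min(\nu,\theta)+\varepsilon/\gamma.$$
Lemma 1(b) allows us to fix $s$ so close to $1+\theta$ that $\chi(s)>\min(\nu,s-1)$. Then $m^2/(KM)\to0$ and $m=o(K)$. Proposition 2 gives $m_T<m$ w.h.p. ∎

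Theorems 2 and 3 together determine the exponent for all $0<\nu\le3\theta/2$. Our results also give the $1/e$ barrier a form that applies to every algorithm.

**Corollary 1.** Suppose there are no cues, $b\ge e^5$, and $n^{3/5}\le K=o(n)$.

(a) If $\lambda>1/e$, then $gK$ queries suffice for every $g\to\infty$.

(b) If $\lambda<1/e$, then recovery needs at least $n\kappa^{\theta/2+\varepsilon}$ queries for every $\varepsilon>0$. In particular, $\sqrt{nK}$ queries do not suffice.

For $b<e^5$ the same statements hold with the conditions $d>d_c$ and $d<d_c$.

*Proof.* For (a), apply Theorem 1 to $\lceil\sqrt n\rceil$ uniformly chosen nodes. For (b), note that $K\kappa^{3\theta/2}\ge1$. Give the detector $\lceil K\kappa^{3\theta/2}\rceil$ cues, which it may ignore, and apply Theorem 3. Lemma 1(a) identifies $d_c$. ∎

## 6 Conclusions and Future Extensions

We have determined how cues trade against queries in the detection of a hidden subgraph of bounded degree. Above a critical SNR, the cost is essentially the size of the subgraph. Below it, the cost follows the two-piece power law (1), and no amount of computation lowers it.

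Several cases remain open. For $\nu>3\theta/2$, and without cues, we obtain only the lower bound $n\kappa^{\theta/2+o(1)}$, and we do not claim that it is tight. For $\nu\ge\theta$ our algorithm contains one exhaustive search, and we do not know whether a polynomial-time detector can replace it. We have also not treated $d=d_c$, or degrees that grow with $n$.

## Appendix A: The G-W tree and derivation of the rules

**Proof of Lemma 1.** By (2), $\mathbb E_0L_t=1$, and the Poisson generating function,
$$\log\mathbb E_0L_{t+1}^s=b\,\mathbb E_0\,g_s(rL_t),\qquad g_s(v)=(1+v)^s-1-sv.\tag{11}$$
By induction, every $L_t$ has finite moments of all orders.

We will use the following comparison. Suppose $d_1\le d_2$ and $d_1/b_1\le d_2/b_2$. In a tree with parameters $(b_2,d_2)$, keep each edge with probability $d_1/d_2$ and retain the component of the root. Then attach $\mathrm{Poi}(b_1-b_2d_1/d_2)$ independent $\mathrm{Poi}(b_1)$ G-W trees to each remaining vertex, and reorder the children at random. The result has parameters $(b_1,d_1)$, and the operation does not use the labels. By conditional Jensen, $\mathbb E_0G(L_t)$ is therefore no larger for $(b_1,d_1)$ than for $(b_2,d_2)$, for every convex $G$. In particular, $\phi(s)$ is nondecreasing in $d$, and strictly increasing where it is finite.

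(a) Equation (11) gives
$$\phi_{t+1}(2)=\lambda e^{\phi_t(2)},\qquad\phi_{t+1}(3)=\lambda r\,e^{3\phi_t(2)+\phi_t(3)}.$$
Thus $\phi(2)=\mu\le1$ if $\lambda\le1/e$, and $\phi=\infty$ on $[2,\infty)$ otherwise. This proves $d_c\ge\sqrt{b/e}$.

Next, $\phi(s)\ge br^s$. If $d>1$ and $\lambda>1$, this exceeds one throughout $[1,2]$. This proves the upper bound.

Now let $b\ge e^5$ and $\lambda=1/e$, so that $r\le e^{-3}$. Induction gives $\phi_t(3)\le1$ for all $t$, while $\phi(2)=1$. Since $\log\phi$ is convex, $\phi\ge1$ on $[1,2]$. For every larger $d$ we then have $\phi>1$ everywhere. Hence $d_c=\sqrt{b/e}$.

(b) Some $d'>d$ has $\phi(s)\le1$ at some $s>1$. If $s>2$, then $\phi(2)$ is finite for $d'$, and hence at most one. So we may take $s\le2$. For $d$ itself, $\phi(s)<1$.

The function $\log\phi$ is convex and finite on $[1,s]$, and it is positive near 1. It therefore has a unique zero $1+\theta\in(1,s)$, at which it changes sign. The lower bound on $\theta$ follows from $\phi(s)\ge br^s$. The upper bound follows from $1=\phi(1+\theta)\le d^{1-\theta}\mu^\theta$.

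(c) Use primes for the parameters $(b',d)$. Let $\xi$ be independent of the tree, equal to $b/b'$ with probability $b'/b$ and to zero otherwise. Then
$$\phi'_t(s)=b\,\mathbb E_0(r\xi L'_t)^s,\qquad\log\mathbb E_0(L'_{t+1})^s=b\,\mathbb E_0\,g_s(r\xi L'_t).$$
By the comparison above, $\xi L'_t$ dominates $L_t$ in convex order. For $s\le2$, the function $v^s-g_s(v)$ is convex on $[0,\infty)$. With $\Delta_t=\phi'_t(s)-\phi_t(s)\ge0$, it follows that
$$\log\mathbb E_0(L'_{t+1})^s-\log\mathbb E_0L_{t+1}^s\le\Delta_t.$$
Consequently
$$\Delta_{t+1}\le\phi(s)\bigl((b/b')^{s-1}e^{\Delta_t}-1\bigr),$$
and this also holds for $t=-1$ if we set $\Delta_{-1}=0$. Choose $\Delta>0$ with $\phi(s)(e^\Delta-1)<\Delta<1-\phi(s)$. For $b'$ close to $b$, induction gives $\Delta_t\le\Delta$ for all $t$. Hence $\phi'(s)<1$. ∎

**Proof of Lemma 2.** In this proof primes denote derivatives. Fix $t\ge1$ and $s\ge1$, and put $\Lambda(s)=\log\mathbb E_0L_t^s$ and $\psi_t=\log\phi_t$. These functions are smooth and strictly convex.

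Let $h=k+t$. Consider a vertex at depth $h$ with ancestral path $v_0,\dots,v_h$. For $i<k$, let $L^{(i)}$ be the value of $L_t$ at $v_i$ after the subtree of $v_{i+1}$ is removed. Select the vertex if
$$\sum_{i<k}\log L^{(i)}\ge k\Lambda'(s).\tag{12}$$

For Poisson offspring, the siblings of a distinguished child have the original offspring law. Hence, before a size limit is imposed, $y$ equals $b^h$ times the probability of (12) under $\mathbb P_0^{\otimes k}$. Likewise, $x$ equals $d^h$ times its probability under $\mathbb P_1^{\otimes k}$. Under $\mathbb P_1$, the cumulant generating function of $\log L_t$ is $\Lambda(1+\cdot)$. By Cramér's theorem, as $k\to\infty$,
$$\frac{\log x}{k}\to\psi_t(s)-(s-1)\psi_t'(s),\qquad\frac{\log y}{k}\to\psi_t(s)-s\psi_t'(s).$$
These are the values at 1 and at 0 of the tangent to $\psi_t$ at $s$. A large size limit $B$ changes $x$ arbitrarily little and does not increase $y$. It remains to choose $t$ and $s$.

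Suppose $d<d_c$. Since $\psi_t\le\log\phi$ and $\psi_t(1)=\log d>0$, the function $\psi_t$ has a first zero $s_t\in(1,1+\theta]$, and $\psi_t'(s_t)<0$. We have $\psi_t\le0$ on $[s_t,1+\theta]$, while $\psi_t\uparrow\log\phi>0$ on $[1,1+\theta)$. Hence $s_t\to1+\theta$. The tangent at $s_t$ is positive at 1. The ratio of its values at 0 and at 1 is $s_t/(s_t-1)$, which tends to $2\gamma$. It suffices to take $t$ large.

Suppose $d>d_c$. By (11), $\psi_t(s)/s\ge\psi_1(s)/s\to\infty$ as $s\to\infty$. The sets $\{s\ge1:\psi_t(s)\le0\}$ are thus compact, and they decrease to the empty set. Fix $t$ with $\psi_t>0$ on $[1,\infty)$.

We need a tangent that is negative at 0 and positive at 1. The value at 0 is strictly decreasing in $s$, and it is eventually negative because $\psi_t(s)/s\to\infty$. If it is negative for $s=1$, take $s=1$. Otherwise, the tangent at some $s_0\ge1$ passes through the origin. This tangent is positive at 1 because $\psi_t(s_0)>0$. Take $s$ slightly larger than $s_0$. ∎

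**Proof of Lemma 5.** Here $r$, $L_t$ and $\phi$ refer to the parameters $(b',d)$. First consider one tree of depth $t$ whose root has label 1. Then $W(\emptyset)=L_t$. Put $H_t=\sum_{U\ne\emptyset}z_0^{|U|}W(U)^s$.

All ancestors of a vertex with label 1 have label 1. So $W(U)$ equals $e^{-d}$ times a product over the children $w$ of the root. The factor of $w$ is $1+rL_{t-1}(w)$ if $U$ misses the subtree of $w$. Otherwise it is $r$ times the corresponding value of $W$ in that subtree. Adding the root to $U$ does not change $W(U)$. Summing over $U$,
$$L_{t+1}^s+H_{t+1}=(1+z_0)e^{-sd}\prod_w\bigl((1+rL_t(w))^s+r^sH_t(w)\bigr).$$
Taking expectations, the ratio $a_t=\mathbb E_0H_t/\mathbb E_0L_t^s$ satisfies
$$a_0=z_0,\qquad1+a_{t+1}=(1+z_0)e^{\phi_t(s)a_t}.$$
Since $\phi(s)<1$, we can choose $a>0$ and $z_0\in(0,1]$ with $(1+z_0)e^{\phi(s)a}\le1+a$. Then $a_t\le a$ for all $t$. Both $\mathbb E_0L_t^s$ and $\mathbb E_0H_t$ are therefore bounded.

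For the forest, the sum in the lemma factorizes over the trees. By (7) and $\mathbb E_0L_t=1$, tree $j$ contributes
$$\mathbb E_0\bigl(1+\beta_j(L_t-1)\bigr)^s+\beta_j^s\,\mathbb E_0H_t\le1+C\beta_j^s.$$
Multiplying over $j$ proves the lemma. ∎

## Appendix B: Proofs of Lemmas 3 and 4

**Proof of Lemma 3.** Condition on $S$ and on the past at the start of a block. In each of its at most $B$ queries, the numbers of member and non-member children are independent binomials. Their joint law is within $O(\eta_0+\kappa+1/K)$ in total variation of the G-W offspring law. Each query to a non-member discovers at most $b\kappa$ members in expectation. Uniformly in the past, we obtain the following.

- A block at a member returns $x+o(1)$ members in expectation.
- A block at a non-member returns $y+o(1)$ nodes and discovers $O(\kappa)$ members in expectation.
- Every block returns at most $B$ nodes and discovers $O(1)$ nodes in expectation.

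Let $X_i$ and $Y_i$ count the members and non-members in generation $i$. Then
$$\mathbb EX_{i+1}\le x_+\mathbb EX_i+C\kappa\,\mathbb EY_i,\qquad\mathbb EY_{i+1}\le B\,\mathbb EX_i+(y+o(1))\,\mathbb EY_i.$$
Choose $H\ge1$ with $Hx_++B\le H\bar y$. For large $n$, the quantity $H\,\mathbb EX_i+\mathbb EY_i$ grows by a factor of at most $\bar y$ per generation. So $\mathbb E(X_i+Y_i)\le HN'\bar y^i$. The first recursion then gives $\mathbb EX_i\le jx_+^i+C\kappa N'\bar y^i$. Summing over the generations proves (a).

By the Azuma–Hoeffding inequality, the conditional probability that generation $i+1$ is completed with $X_{i+1}<x_-X_i$ is at most $e^{-c_0X_i}$. The probability that this ever happens is at most $\sum_i\exp(-c_0jx_-^i)=O(e^{-c_0j})$. This proves (b). ∎

**Proof of Lemma 4.** Condition on $S$ and the past, and work in the graph on the unqueried nodes. Every expected degree in this graph is at most $b+d$.

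*Queries.* The expected number of simple paths of length at most $2\ell$ starting in $A$ is at most $K\sum_{l\le2\ell}(b+d)^l\le K\eta^{-C}$. Markov's inequality gives the bound on the queries for any $C_1>C$.

*Non-members.* A path containing a non-member has an edge whose probability is at most $b/n$. Choose the position of that edge, and count the two remaining subpaths from their endpoints in $A$. The expected number of non-members in the output is then at most
$$K^2\sum_{l\le2\ell}l(l+1)(b+d)^{l-1}\frac bn\le\kappa K\eta^{-C}.$$
This is $o(K)$ when $C_1$ is large.

*The 2-core.* The unqueried members span an Erdős–Rényi graph $G'$ with $(1-o(1))K$ nodes and mean degree $d+o(1)$. Its 2-core is contained in $S_2$. By [18], the two differ by $o(K)$ nodes w.h.p. By symmetry, we may regard $A\cap S$ as a uniform subset of its size, independent of $G'$.

We have $\ell\to\infty$, and $(2d)^\ell\le K^{1/4}$ when $C_1$ is large. Hence the ball of radius $\ell$ around a uniform node $v$ of $G'$ is w.h.p. a tree.

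W.h.p., every branch at $v$ that reaches depth $\ell$ has at least $d^{3\ell/4}\ge\eta^{-3/2}$ nodes at that depth. Indeed, outside an event of arbitrarily small probability, at a large fixed depth each branch is either extinct or larger than any prescribed constant. By Chernoff's bound, a large branch then grows by a factor of at least $d^{4/5}$ in each generation up to depth $\ell$, again outside an event of arbitrarily small probability.

The depth-$\ell$ nodes of such a branch miss $A$ with probability at most $(1-\eta)^{\eta^{-3/2}}\to0$. If $v$ is in the 2-core and its ball is a tree, at least two branches reach depth $\ell$. When both meet $A$, the node $v$ lies on a path of length $2\ell$ between two nodes of $A$, and it is output. The expected number of 2-core nodes of $G'$ that are missed is therefore $o(K)$. ∎
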